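# The Regret of Not Knowing That Transitions Are Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortner's algorithm UCycle has regret of order $|A|(1/\Delta+D)\log T$ in Markov decision processes (MDPs) with deterministic transitions, $|A|$ actions, gap $\Delta$ and diameter $D$. It is told that the transitions are deterministic. We determine what this information is worth. For learners with subpolynomial regret in all communicating MDPs, the best worst-case coefficient of $\log T$ over deterministic MDPs with a unique optimal cycle and bias span at most $H$ is of order
$$|A|\Big(\frac1\Delta+\frac{D}{\log(1+D/H)}\Big),$$
provided that $D\ge15$, $|A|\ge4D$, $1\le H\le D$ and $\Delta\le1/7$. For $H=D$, such learners can improve neither term of Ortner's bound. The second summand drops to $H$ if the learner is promised that the span is at most $H$. The upper bounds are attained by a variant of UCycle that knows the states, the actions and the horizon, and audits the transitions once.

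*Key words:* Markov decision process, regret, lower bound, diameter, bias span

## 1. Introduction

A learner who knows that transitions are deterministic needs one trial per action to learn them. Building on this, Ortner [1] showed that his algorithm UCycle has, after $T\ge|A|$ steps, expected regret
$$O\Big(\frac{|A|\log T}{\Delta}+D|A|\log T+|S||A|\Big).\tag{1}$$
Here $S$ is the state space, $A$ is the set of all state-action pairs, $D$ is the diameter, and $\Delta$ is the gap between the best and the second-best cycle mean. He showed that the first term is necessary and conjectured the same for the second.

We ask what becomes of (1) when determinism is not promised, so that the learner must also work in stochastic MDPs. The bound can still be achieved, and both of its logarithmic terms are then necessary. More precisely, consider deterministic MDPs with a unique optimal cycle and bias span at most $H$. In the parameter range given in the abstract, the optimal worst-case coefficient of $\log T$ is as follows, up to universal constants.

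| The learner is promised | Coefficient of $\log T$ |
|---|---|
| deterministic transitions | $\lvert A\rvert/\Delta$ |
| a communicating MDP with bias span at most $H$ | $\lvert A\rvert\,(1/\Delta+H)$ |
| a communicating MDP, with or without the bound $D$ on the diameter | $\lvert A\rvert\,\big(1/\Delta+D/\log(1+D/H)\big)$ |

The first row is included for comparison. Switching costs have long been known to be asymptotically negligible in bandits [2], and Tranos and Proutiere [3] give evidence for the same in deterministic MDPs. So we do not prove Ortner's conjecture in its original setting. We show that his term $D|A|\log T$ is the worst-case price of checking the assumption of determinism. A small bias span lowers this price by only a logarithmic factor, unless the learner is promised that the span is small.

For general communicating MDPs, UCRL2 [4] has a logarithmic bound with leading term $O(D^2|S||A|\log T/\Delta)$ in our notation. REGAL [5] replaces the diameter by a given bound on the span. Boone and Maillard [6] express the best coefficient of $\log T$ for each communicating MDP as the value of an optimization problem, and Boone [7] gives a matching algorithm. The asymptotic form of our lower bound rests on the same change of measure principle. What we add is the worst-case size of this coefficient at deterministic MDPs, together with finite-horizon bounds in both directions.

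Adaptation to determinism was studied by Zanette and Brunskill [8] for episodic problems. The closest work is by Zamir, Zurek and Chen [9]. Given a bound on the span, their average reward algorithm is near-optimal in stochastic and deterministic MDPs at once. Without such a bound, their polylogarithmic guarantee for deterministic MDPs is $\tilde O(\mathrm{poly}(D,|S|,|A|))$. They also show that knowing the span changes the achievable lower-order terms of worst-case bounds. Our bounds identify the coefficient for deterministic MDPs with no logarithmic slack.

Several ingredients are borrowed. Hiding a favorable transition in a tree goes back to [4]. Fruit et al. [10] use rarely observed transitions to prove limits on logarithmic regret. Handing control to a robust algorithm after a failed test is the scheme of Bubeck and Slivkins [11]. The main new tool is Lemma 2, which rules out all profitable combinations of unobserved transitions at once.

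### 1.1. Outline

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 proves the upper bounds, the lower bounds and the table. Section 5 finds the sharp constant when the rewards are known and both $D/H$ and $|A|/D$ are large.

## 2. MDPs and Their Deterministic Skeletons

Each state $s$ of the finite set $S$ has its own nonempty finite action set $A(s)$, and $A$ is the disjoint union of these sets. Action $a$ gives a reward in $[0,1]$ with mean $r(a)$ and leads to a state drawn from $p(\cdot|a)$. All these draws are independent. We regard the initial state as part of the MDP and assume $|A|\ge2$.

All MDPs are *communicating*: the diameter, which is the largest minimal expected travel time between two states, is finite. An MDP with one state is assigned diameter $1$. The optimal average reward $\rho^*$ satisfies
$$\rho^*+h(s)=\max_{a\in A(s)}\Big\{r(a)+\sum_{s'}p(s'|a)h(s')\Big\}\tag{2}$$
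for some function $h$ [12]. The MDP has *bias span at most $H$* if some solution has $\mathrm{sp}(h):=\max h-\min h\le H$. The bias span is at most the diameter [4, 5].

A learner is given $S$, $A$ and $T$. Its expected regret in $M$ is
$$\mathcal R_T(M):=\mathbb E\sum_{t=1}^T\big(\rho^*-r(a_t)\big).$$
It is *consistent* on a class of MDPs if $\mathcal R_T(M)=o(T^\alpha)$ for every $M$ in the class and every $\alpha>0$. UCRL2 has $\mathcal R_T(M)=O(\log T)$ in each communicating MDP [4, Theorem 4].

A *skeleton* $G$ of $M$ assigns to each action $a$ a successor $\sigma(a)$ of positive probability. It is a digraph with vertex set $S$ and edge set $A$. A step that uses $a$ and does not lead to $\sigma(a)$ is a *deviation*. We put
$$\theta(a):=-\log p(\sigma(a)|a).$$
Paths and cycles are simple, walks need not be, and the empty path is allowed. Every walk decomposes into a path and cycles, and every closed walk into cycles. For a function $f$ on $A$, we write $f(Q)$ for its sum over a walk or set $Q$, counted with multiplicity.

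Let $G$ be strongly connected, with diameter $D_G\ge1$ and largest cycle mean $\rho_G$. For $\rho\ge\rho_G$, define the *cost* and the *round trip cost* of an edge by
$$c_\rho(a):=\rho-r(a),\qquad \gamma_\rho(a):=\min_{\text{cycles }C\ni a}c_\rho(C).$$
Then $0\le\gamma_\rho(a)\le D_G+1$ if $\rho\le1$. The *surplus* of $G$ is
$$H_G:=\max\big\{1,\ \max_{\text{walks }Q}\,(-c_{\rho_G}(Q))\big\}.$$
The inner maximum is attained by a path. Closing a walk by a shortest path shows that $H_G\le D_G$.

A deterministic MDP has a single skeleton, and $\rho_G=\rho^*$. If its bias span is at most $H$, where $H\ge1$, then summing (2) along a walk gives $H_G\le H$. Its gap $\Delta$ is $\rho^*$ minus the largest suboptimal cycle mean, with $\Delta=1$ if all cycles are optimal. Finally, we set
$$\Psi(D,H):=\frac{D}{\log(1+D/H)},$$
and write $\lesssim$ and $\asymp$ for inequality and equality up to universal constant factors.

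## 3. An Upper Confidence Bound Algorithm with an Audit

Waiting for a deviation to appear is not enough. The learner has to look for one, even on edges whose rewards it knows.

**Example 1.** *Let a state have a loop of reward $1/2$. From this state, a path of $D\ge2$ edges of reward $0$ leads to an edge $a$ of reward $1$, which appears to lead back. Suppose that $a$ really leads back only with probability $1/(2D)$ and otherwise leaves the state unchanged. Then the long route has average reward $2/3$. After $N$ uses of $a$, this is still unnoticed with probability $(2D)^{-N}$. Reducing that probability to $1/T$ takes $\log T/\log(2D)$ uses. If $a$ is deterministic after all, each use costs $(D-1)/2$.*

The algorithm in Figure 1 is essentially UCycle with a tripled bonus. Once its estimates are accurate, it spends regret $O(W\log T)$ per edge on looking for deviations.

A *round* of a cycle consists of two consecutive laps. Let $n(a)$ be the number of rounds so far that contained $a$. Let $\hat r(a)$ and $\check r(a)$ be the average rewards of $a$ in the first and in the second laps. Only rounds update these quantities. Put
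$$L:=\log(2|A|T),\qquad w(a):=\sqrt{L/n(a)}.$$
Before playing a cycle, the learner *moves* to it along a shortest path.

---

**Input:** $S$, $A$, $T$ and a fallback learner $\mathcal B$.

**At any time:** If an action leads to a different state than at its first use, hand the remaining steps over to $\mathcal B$.

**Mapping:** Repeatedly follow a shortest known path to an untried action and try it. If this gets stuck, or if the resulting skeleton $G$ is not strongly connected, hand over to $\mathcal B$.

**Warm-up:** For each $a$, play $\lceil L/D_G\rceil$ rounds of a shortest cycle through $a$.

**In each episode:**

1. Find a cycle $\tilde C$ maximizing the mean of $\hat r+3w$. Call this mean $\tilde\rho$, and put $\varepsilon:=w(\tilde C)/|\tilde C|$ and $\hat c(a):=\tilde\rho-\hat r(a)$.
2. If $\varepsilon\le\eta:=1/(72|S|D_G)$ for the first time, run the audit.
3. Play $\min_{a\in\tilde C}n(a)$ rounds of $\tilde C$.

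**Audit:**

1. Let $Y^*$ be the maximum of $Y(Q):=\check r(Q)-|Q|\tilde\rho$ over walks with at most $|S|$ edges. Put
$$\hat H:=\min\{D_G,\ Y^*+3D_G^{3/4}\},\qquad W:=4\Psi(D_G,\hat H).$$
2. For each $a$, find a cycle $C_a\ni a$ minimizing $\hat c$, and put $\hat\gamma(a):=\hat c(C_a)$. If $\hat\gamma(a)\ge1/(6D_G)$, play $\lceil3WL/\hat\gamma(a)\rceil$ laps of $C_a$.

*Figure 1: Audited UCycle.*

---

The choice of $\tilde\rho$ gives $\hat c(C)\ge3w(C)>0$ for all cycles. Hence all computations take polynomial time, using Karp's algorithm [13] and the Bellman–Ford recursion.

## 4. Regret Bounds

### 4.1. Upper Bounds

We first show how many uses without a deviation suffice to bound the true optimal reward. The quantity $\sum_aN(a)\theta(a)$ below is the negative log-probability of seeing no deviation in $N(a)$ uses of each action $a$.

**Lemma 2.** *Let $G$ be a strongly connected skeleton of $M$, and let $\rho\ge\rho_G$ and $W,L>0$. Suppose that numbers $N(a)\ge0$ satisfy*
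$$\sum_aN(a)\theta(a)\le L\qquad\text{and}\qquad N(a)\gamma_\rho(a)\ge WL\quad\text{for all }a.$$
*Then $\rho^*\le\rho$ in each of the following cases:*

*(a) $M$ has bias span at most $W$;*

*(b) $We^{-(D_G+1)/W}\ge H_G$.*

*Proof.* We may assume $\rho<1$. For every nonempty set $F\subseteq A$, the hypotheses give
$$WL\,\theta(F)\le\sum_{a\in F}\gamma_\rho(a)N(a)\theta(a)\le L\max_{a\in F}\gamma_\rho(a).$$
In particular,
$$W\theta(C)\le c_\rho(C)\ \text{ for cycles }C,\qquad W\theta(P)\le D_G+1\ \text{ for paths }P.\tag{3}$$

Let $h$ solve (2), with $\mathrm{sp}(h)\le W$ in case (a). Let $\pi$ choose a maximizing action in each state. For $a=\pi(s)$, the inequality $1-e^{-\theta(a)}\le\theta(a)$ yields
$$\rho^*-r(a)=\sum_{s'}p(s'|a)h(s')-h(s)\le h(\sigma(a))-h(s)+\theta(a)\,\mathrm{sp}(h).\tag{4}$$
Start in a state where $h$ is largest and follow $\pi$ in $G$. The resulting walk $a_1,a_2,\dots$ eventually repeats a cycle $C$. Summing (4) over $C$ gives
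$$c_{\rho^*}(C)\le\theta(C)\,\mathrm{sp}(h).$$
If (a) holds or $\theta(C)=0$, the right side is at most $c_\rho(C)$ by (3), so $\rho^*\le\rho$.

It remains to treat (b) with $\theta(C)>0$. Run $\pi$ in $M$ from the same state. Let $\nu$ be the index of the first deviation, and put $Q:=(a_1,\dots,a_\nu)$. Then $\mathbb E\nu<\infty$. By the equality in (4) and optional stopping, $\mathbb E\,c_{\rho^*}(Q)$ is the expected change of $h$ over these $\nu$ steps. Since we started at a maximum of $h$,
$$\mathbb E\,c_{\rho^*}(Q)\le0.\tag{5}$$

We have $\mathbb P(\nu>j)=\exp(-\sum_{i\le j}\theta(a_i))$. So $\nu$ can be realized as the first $j$ with $\sum_{i\le j}\theta(a_i)\ge\xi$, where $\xi$ is a standard exponential variable. Decompose $Q$ into a path $P$ and cycles. By (3), the total $c_\rho$-cost of the cycles is nonnegative and at least
$$W\theta(Q)-W\theta(P)\ge W\xi-(D_G+1).$$
Also $c_\rho(P)\ge-H_G$. Therefore
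$$\mathbb E\,c_\rho(Q)\ge\mathbb E\big(W\xi-D_G-1\big)_+-H_G=We^{-(D_G+1)/W}-H_G\ge0.$$
Subtracting this from (5) gives $(\rho^*-\rho)\,\mathbb E\nu\le0$. □

We turn to the algorithm. Let $\varepsilon_i$ be the value of $\varepsilon$ in episode $i$, and let $\tau_i$ be the number of steps scheduled for its rounds. The following counting bound is of the kind used in [1, 4] and is proved in Appendix A.

**Lemma 3.** *There are at most $1+|A|\log_2T$ episodes. For every $x>0$,*
$$\sum_{i:\,\varepsilon_i\ge x}\tau_i\varepsilon_i\le\frac{28|A|L}{x}.$$

Let $N(a)$ count the uses of $a$ after the mapping. Let $\mathcal E$ be the event that the following hold whenever no deviation has yet occurred:

- $|\hat r(a)-r(a)|\le w(a)$ and $|\check r(a)-r(a)|\le w(a)$ for all $a$ with $n(a)\ge1$;
- $\sum_aN(a)\theta(a)\le L$.

By Hoeffding's inequality, the first condition fails with probability at most $4|A|Te^{-2L}\le1/T$. Given the mapping, the process
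$$\mathbb 1\{\text{no deviation so far}\}\exp\Big(\sum_aN(a)\theta(a)\Big)$$
is a nonnegative martingale with mean $1$. By the maximal inequality, the second condition fails with probability at most $e^{-L}\le1/T$.

On $\mathcal E$, we have $|c_{\tilde\rho}(C)-\hat c(C)|\le w(C)\le\hat c(C)/3$ for every cycle in every episode. Hence
$$2w(C)\le\tfrac23\hat c(C)\le c_{\tilde\rho}(C)\le\tfrac43\hat c(C),\qquad \rho_G\le\tilde\rho\le\frac{r(\tilde C)}{|\tilde C|}+4\varepsilon.\tag{6}$$

**Lemma 4.** *Outside an event of probability at most $2/T$, the following is true. If $\mathcal E$ holds and the audit is reached, then $\hat H\ge H_G$. If moreover $L\ge|A|$, then $\hat H\le H_G+4D_G^{3/4}$.*

*Proof.* Consider the start of the audit. Write $D=D_G$ and $c=c_{\tilde\rho}$, and put $V(P):=\sum_{a\in P}w(a)^2$ for a path $P$.

No decision so far has used the second-lap rewards. Condition on all other observations. Then $Y(P)$ has mean $-c(P)$, and by Hoeffding's inequality each of the events
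$$Y(P)+c(P)<-\sqrt{V(P)},\qquad Y(P)+c(P)>\sqrt{V(P)}$$
has probability at most $e^{-2L}$. Exclude the first event for one path $P^*$ minimizing $c_{\rho_G}$. If $L\ge|A|$, exclude the second for all of the at most $2^{|A|}$ paths. The excluded probability is at most $2/T$.

Now assume $\mathcal E$. Close $P$ by a path of at most $D$ edges. Since $\tilde\rho\le2$, (6) gives $w(P)\le c(P)/2+D$. The warm-up ensures $w(a)\le\sqrt D$. Thus $V(P)\le D^{3/2}+\sqrt D\,c(P)/2$, and so
$$\sqrt{V(P)}\le D^{3/4}+\tfrac14c(P)_+.$$

By (6), $c(P^*)\le c_{\rho_G}(P^*)+4|S|\eta\le c_{\rho_G}(P^*)+1\le1$. It follows that $Y^*\ge-c_{\rho_G}(P^*)-3D^{3/4}$. As $Y^*\ge0$ and $H_G\le D$, this proves $\hat H\ge H_G$.

If $L\ge|A|$, every path satisfies
$$Y(P)\le-c(P)+D^{3/4}+\tfrac14c(P)_+\le H_G+D^{3/4}.$$
Every cycle satisfies $Y(C)\le-c(C)+w(C)\le0$. Hence $Y^*\le H_G+D^{3/4}$. □

Call a run *good* if $\mathcal E$ holds and the exceptional event of Lemma 4 does not occur. The other runs contribute at most $4$ to the expected regret. By Lemma 11 in Appendix A, we always have $W\le6D_G$. In a good run, $W$ satisfies condition (b) of Lemma 2, and
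$$W\le80\,\Psi(D_G,H_G)\quad\text{if }L\ge|A|.\tag{7}$$

**Lemma 5.** *In a good run, the audit has total $c_{\rho_G}$-cost at most $|A|(4WL+9D_G)$. Every episode whose rounds begin after the audit satisfies $\rho^*\le\tilde\rho$.*

*Proof.* Suppose first that $\hat\gamma(a)\ge1/(6D_G)$. At the audit, every cycle satisfies
$$|C|(\tilde\rho-\rho_G)\le4|S|\eta\le\hat\gamma(a)/3.$$
Together with (6), this gives
$$\tfrac13\hat\gamma(a)\le\gamma_{\rho_G}(a)\le c_{\rho_G}(C_a)\le\tfrac43\hat\gamma(a).$$
The laps for $a$ therefore cost at most $4WL+4(D_G+1)$, and the move costs at most $D_G$. This proves the first claim. After these laps we always have $N(a)\gamma_{\tilde\rho}(a)\ge N(a)\gamma_{\rho_G}(a)\ge WL$.

Now suppose that $\hat\gamma(a)<1/(6D_G)$. Then $w(a)\le\hat\gamma(a)/3\le1/W$ at the audit, and $w(a)$ only decreases afterwards. From then on, (6) gives in each episode
$$N(a)\gamma_{\tilde\rho}(a)\ge2n(a)w(a)=2L/w(a)\ge WL.$$
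So Lemma 2 applies with $\rho=\tilde\rho$. □

Thus one audit makes the optimistic value valid for the true, possibly stochastic, MDP until the first deviation. Let $B_T(M)\ge0$ bound the expected regret of $\mathcal B$ in $M$ for all initial states and all horizons up to $T$.

**Theorem 6.** *Audited UCycle satisfies the following bounds.*

*(i) In every deterministic communicating MDP with diameter $D$ and gap $\Delta$,*
$$\mathcal R_T\lesssim|A|\Big(\frac1\Delta+D\Big)L.$$

*(ii) If in addition the optimal cycle is unique, then*
$$\mathcal R_T\lesssim|A|\Big(\frac1\Delta+\Psi(D,H_G)\Big)L+D|A|\Big(|A|+\log\frac1\Delta\Big).$$

*(iii) For every communicating MDP $M$ there is $\Delta_M>0$, independent of $T$, such that*
$$\mathcal R_T(M)-B_T(M)\lesssim|S|^4|A|L+\min\Big\{\sqrt{|A|TL},\ \frac{|A|L}{\Delta_M}\Big\}.$$

*Proof.* It suffices to consider good runs.

(i) No hand-over occurs. Completing the lap in progress at time $T$ lowers the cost by at most $H_G\le D$, so we may work with complete laps.

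During the mapping, consider a shortest true path to an untried action. It reaches some untried action after at most $D$ known edges. Hence the mapping takes at most $(D+1)|A|$ steps. The warm-up takes at most $|A|(4L+5D)$ steps.

By (6), the rounds of episode $i$ cost at most $4\tau_i\varepsilon_i$, and they cost nothing unless $\varepsilon_i\ge\Delta/4$. By Lemma 3, all rounds together cost at most $448|A|L/\Delta$. The moves between episodes cost at most $D(1+|A|\log_2T)$. Lemma 5 and $W\le6D$ complete the proof.

(ii) In a suboptimal episode, the least played edge of $\tilde C$ has $L/D\le n(a)\le16L/\Delta^2$, and the episode doubles this count. So there are at most $|A|\log_2(32D/\Delta^2)$ suboptimal episodes. An optimal episode needs a move only if it is the first episode, contains the audit, or follows a suboptimal episode. Since $D\le|A|$, the moves are covered by the second term of the claim.

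For the audit, use (7) if $L\ge|A|$, and $WL\le6D|A|$ otherwise. The other contributions are as in (i).

(iii) The steps after a hand-over contribute at most $B_T(M)$ in expectation. Before it, we charge $1$ for each step of the following parts:

- the mapping, which takes at most $|S||A|$ steps;
- the warm-up and all moves, which take $\lesssim|S||A|L$ steps;
- the rounds before the audit, which take at most $28|A|L/\eta^2$ steps by Lemma 3;
- the laps of the audit, which take at most $|S||A|(108D_G^2L+1)$ steps;
- one incomplete lap.

As $D_G\le|S|$, the total is $\lesssim|S|^4|A|L$.

In the remaining complete laps, Lemma 5 and (6) bound the regret per step by $4\varepsilon_i$. By Lemma 3, their regret is at most $4xT+112|A|L/x$ for every $x>0$. Optimizing over $x$ gives the first term of the minimum. For the second, let $\Delta_M$ be the smallest positive value of $\rho^*-r(F)/|F|$ over nonempty $F\subseteq A$, or $1$ if there is none. Only episodes with $\varepsilon_i\ge\Delta_M/4$ have positive regret, and they contribute at most $448|A|L/\Delta_M$. □

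With UCRL2 as the fallback, the algorithm has logarithmic regret in every communicating MDP and retains the bound (1) in deterministic ones.

### 4.2. Lower Bounds

We extend Example 1 so that many actions have to be checked separately. Fix integers $d,m\ge1$ and $\beta\in(0,1)$ with
$$\gamma:=d\beta-m(1-\beta)>0.$$
The deterministic MDP $M$ starts in $s_0$ and has the following actions.

- The *home loop* at $s_0$ has reward $\beta$.
- A path $s_0\to s_1\to\dots\to s_{d+m}$ has reward $0$ on its first $d$ edges and reward $1$ on its last $m$ edges.
- The state $s_{d+m}$ is the root of a tree of depth $u\ge0$. Its edges point away from the root and have reward $\beta$.
- Each tree vertex has at least two *exits*, which lead to $s_0$ with reward $\beta$. Call the exits $e_1,\dots,e_k$.
- Each of $s_1,\dots,s_{d+m-1}$ has at least one *shortcut*, which leads to $s_0$ with reward $0$. The state $s_0$ may have such actions too.

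Put
$$\ell:=d+m+u+1,\qquad q:=\frac{m(1-\beta)}{2d\beta},\qquad\zeta:=\frac{m(1-\beta)}{2\ell}.$$
The MDP $M_i$ differs from $M$ only at $e_i$. In $M_i$, this action leads to $s_0$ with probability $q$ and to $s_d$ otherwise.

**Lemma 7.** *All these MDPs have diameter at most $\ell$. In $M$, the home loop is the unique optimal cycle, the gap is at least $\gamma/\ell$, and the bias span is at most $m$. If a learner has $\mathcal R_T(M_i)\le U$ for all $i$, where $U\ge0$, then*
$$\mathcal R_T(M)\ge\min\Big\{\frac{\gamma T}{2\ell},\ \frac{k\gamma}{\log(1/q)}\log\frac{\zeta T}{2(U+\ell)}\Big\}.$$

*Proof.* Every state reaches $s_0$ in one step without using $e_i$. From $s_0$, every state is reached in at most $\ell-1$ steps without using an exit. This bounds the diameters.

Give each action $a$ the cost $\beta-r(a)$. Consider in $M$ an excursion from $s_0$ other than the home loop, finished or not. Either all its rewards are $0$, or it costs at least $\gamma$ and has at most $\ell$ edges. In both cases it costs at least $\gamma/\ell$ per step. This proves the claims on the optimal cycle and the gap. The negative of the least cost of a walk from $s$ to $s_0$ solves (2) and lies in $[-\beta,m(1-\beta)]$. Its span is at most $m$.

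Let $X$ be the total cost of a run in $M$, so that $R:=\mathcal R_T(M)=\mathbb EX$. Let $N_0$ count the uses of the home loop and $N_i$ those of $e_i$. The preceding paragraph shows that
$$X\ge\frac\gamma\ell(T-N_0),\qquad X\ge\gamma\sum_{i=1}^kN_i.\tag{8}$$

In $M_i$, consider the policy that always heads for $e_i$. Between two visits to $s_0$ it takes $d$ steps of reward $0$, followed by an average of $1/q$ passages from $s_d$ through $e_i$. The expected cost is $d\beta-m(1-\beta)/q=-d\beta$, and the expected duration is at most $\ell/q$. Hence
$$\rho^*(M_i)\ge\beta+qd\beta/\ell=\beta+\zeta.$$

Let $h$ solve (2) for $M_i$ with $\mathrm{sp}(h)\le\ell$. The slack of each action in (2) is nonnegative, and that of the home loop is at least $\zeta$. The regret is the expected sum of the slacks plus the expected change of $h$. Thus
$$U+\ell\ge\zeta\,\mathbb E_{M_i}N_0\ge\zeta\,\mathbb E_M\big[N_0\,q^{N_i}\big].$$
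The second inequality holds because every history possible in $M$ has likelihood ratio $q^{N_i}$ under $M_i$.

Average over $i$. By the convexity of $z\mapsto q^z$ and by (8),
$$U+\ell\ge\zeta\,\mathbb E_M\phi(X),\qquad\phi(x):=(T-\ell x/\gamma)_+\,q^{x/(k\gamma)}.$$
The function $\phi$ is a product of nonnegative, nonincreasing convex functions, so it is convex. Therefore $U+\ell\ge\zeta\phi(R)$. If $R\le\gamma T/(2\ell)$, this gives $U+\ell\ge\frac12\zeta Tq^{R/(k\gamma)}$. Taking logarithms finishes the proof. □

The tree lets us give all states the same number of actions, as is customary for general MDPs.

**Theorem 8.** *Let $|S|$, $D$ and $b\ge4$ be positive integers with $3\log_2(2|S|)\le D\le|S|$, and let $1\le H\le D$. There are MDPs $M,M_1,\dots,M_k$ with $b$ actions in each of $|S|$ states, the same rewards, and diameter at most $D$, such that:*

- *$M$ is deterministic, with a unique optimal cycle, gap at least $1/7$ and bias span at most $H$;*
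- *each $M_i$ differs from $M$ in the transition law of one action;*
- *for all $T$ and $U\ge0$, every learner with $\max_i\mathcal R_T(M_i)\le U$ satisfies*
$$\mathcal R_T(M)\ge\min\Big\{\frac T{14},\ \frac{|A|\,\Psi(D,H)}{168}\log\frac{T}{8D(U+D)}\Big\}.$$

*Proof.* The assumptions force $D\ge15$. Take
$$\beta=\tfrac12,\qquad d=\lfloor D/2\rfloor\ge\tfrac7{15}D,\qquad m=\min\{\lfloor H\rfloor,\lfloor d/3\rfloor\}.$$
Then $m\ge\max\{1,H/13\}$, $\gamma\ge d/3\ge D/7$ and $d+m\le2D/3$.

Use a balanced binary tree with $|S|-d-m\ge|S|/3$ vertices. Then $\ell\le2D/3+\log_2(2|S|)\le D$. Fill the tree vertices up to $b$ actions with exits, and the other states with shortcuts. This gives $k\ge(b-2)|S|/3\ge|A|/6$.

Finally, $\zeta\ge1/(4D)$ and $1/q=2d/m\le13D/H\le(1+D/H)^4$. The claim follows from Lemma 7. If its logarithm is negative, it holds because $\mathcal R_T(M)\ge0$. □

The learner in Theorem 8 may know the rewards and the whole family of MDPs. Consistency is not needed either: a guarantee $U=\tilde O(\sqrt T)$ already forces regret of order $|A|\Psi(D,H)\log T$ for large $T$.

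We can now justify the table. Let $\mathcal D$ be the class of deterministic communicating MDPs with a unique optimal cycle, at most $K$ actions, diameter at most $D$, bias span at most $H$ and gap at least $\Delta$. For a class $\mathcal M\supseteq\mathcal D$ of communicating MDPs, put
$$\kappa(\mathcal M):=\inf_{\text{learners consistent on }\mathcal M}\ \sup_{M\in\mathcal D}\ \limsup_{T\to\infty}\frac{\mathcal R_T(M)}{\log T}.$$

**Corollary 9.** *Let $D\ge15$ and $K\ge4D$ be integers, and let $1\le H\le D$ and $0<\Delta\le1/7$.*

*(i) If $\mathcal M$ consists of the deterministic MDPs, then $\kappa(\mathcal M)\asymp K/\Delta$.*

*(ii) If $\mathcal M$ consists of the MDPs with bias span at most $H$, then $\kappa(\mathcal M)\asymp K(1/\Delta+H)$.*

*(iii) If $\mathcal M$ consists of all communicating MDPs, or of those with diameter at most $D$, then $\kappa(\mathcal M)\asymp K(1/\Delta+\Psi(D,H))$.*

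*Proof.* We begin with the upper bounds and use UCRL2 as the fallback. For (iii), apply Theorem 6 and the monotonicity of $\Psi$. For (i), omit the audit and repeat the proof of Theorem 6(ii). For (ii), replace $W$ by $\min\{H,6D_G\}$. If $W=H$, condition (a) of Lemma 2 holds throughout $\mathcal M$. If $W=6D_G$, condition (b) holds. So the proofs of Lemma 5 and Theorem 6 apply, and the audit costs at most $|A|(4HL+9D_G)$.

For the lower bounds, note that every class contains all Bernoulli bandits with $K$ arms. Take one arm of mean $1/2$ and all others of mean $1/2-\Delta$. By the Lai–Robbins bound [14], a consistent learner has
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac{(K-1)\Delta}{\mathrm{kl}(1/2-\Delta,\,1/2)}\ge\frac{K-1}{4\Delta},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. The proof in [15, Chapter 16] treats each horizon separately, so it covers learners that know $T$.

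For (iii), apply in addition Theorem 8 with $|S|=D$ and $b=\lfloor K/D\rfloor$. Consistency allows $U=T^{o(1)}$, which gives $\kappa\gtrsim K\Psi(D,H)$.

For (ii), the bandit bound suffices if $H<15$. Otherwise apply Theorem 8 with $|S|$, $D$ and $H$ all replaced by $\lfloor H\rfloor$, and with $b=\lfloor K/\lfloor H\rfloor\rfloor$. Each $M_i$ then has diameter at most $H$ and so lies in $\mathcal M$. This gives $\kappa\gtrsim KH$. □

## 5. An Application: Known Rewards

If both the mean rewards and determinism are known, mapping the graph gives regret $O(D|A|)$ for all $T$. So with known rewards, the entire logarithmic term is the price of not knowing that the transitions are deterministic. Here Lemmas 2 and 7 match even in the constant.

Define $\kappa_0(K,D,H)$ like $\kappa$ for the class of all communicating MDPs, with two changes. The learner is also given $r$, and $\mathcal D$ carries no restriction on the gap.

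**Theorem 10.** *Let $H\ge1$. As $D/H\to\infty$ and $K/D\to\infty$,*
$$\kappa_0(K,D,H)=(1+o(1))\,\frac{KD}{\log(D/H)}.$$

*Proof.* For the lower bound, use Lemma 7 with $u=0$, the minimal number of shortcuts, and
$$m=\lfloor H\rfloor,\qquad d=D-m-1,\qquad k=K-2D,\qquad\beta=1-\frac1{\log(D/H)}.$$
The MDP has at most $K$ actions and $\ell=D$. Moreover, $\gamma=(1-o(1))D$ and $\log(1/q)=(1+o(1))\log(D/H)$. Every consistent learner has $\liminf\mathcal R_T(M)/\log T\ge k\gamma/\log(1/q)$, as required.

For the upper bound, map the graph and hand over to UCRL2 as in Figure 1. Also hand over if $G$ has several optimal cycles. Otherwise let $W$ solve $We^{-(D_G+1)/W}=H_G$. For each edge $a$ outside the optimal cycle, play $\lceil W\log T/\gamma_{\rho_G}(a)\rceil$ laps of a cheapest cycle through $a$. Then stay on the optimal cycle.

On $\mathcal D$, the regret is at most $KW\log T+O(KD)$. The value $W$ increases with $D_G$ and $H_G$. So $W\le(D+1)/x$, where $xe^x=(D+1)/H$, and $x=(1+o(1))\log(D/H)$.

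It remains to check consistency. A fixed MDP has finitely many skeletons, so the learner settles on the optimal cycle of $G$ or hands over within $O(\log T)$ steps. If $\rho^*\le\rho_G$, staying on that cycle costs at most $|S|$. Otherwise put $\rho=(\rho^*+\rho_G)/2$. After $\lceil W\log T/(\rho-\rho_G)\rceil$ further laps, all edges satisfy $N(a)\gamma_\rho(a)\ge W\log T$. Since $\rho^*>\rho$, Lemma 2 forces $\sum_aN(a)\theta(a)>\log T$. The probability of getting this far without a deviation is at most $1/T$. Hence the regret is $O(\log T)$. □

## 6. Conclusion

Ortner's bound does not need the promise of deterministic transitions, provided that the states, the actions and the horizon are known. Without that promise, its coefficient of $\log T$ is optimal in terms of $|A|$, $D$ and $\Delta$ in the range of Corollary 9. The bias span can replace the diameter only if a bound on it is promised. Otherwise it saves a factor of order $\log(1+D/H)$ and no more.

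Our refined upper bounds assume a unique optimal cycle. We have not optimized the additive term $D|A|^2$ in Theorem 6(ii) or the factor $|S|^4$ in Theorem 6(iii).

## A. Auxiliary Inequalities and Their Proofs

*Proof of Lemma 3.* Each completed episode doubles some count $n(a)$, and the counts lie between $1$ and $T$. This bounds the number of episodes.

Let episode $i$ have $z_i$ rounds, initial counts $n_i$ and widths $w_i$. Then $\tau_i\varepsilon_i=2z_iw_i(\tilde C_i)$. If $\varepsilon_i\ge x$, the edges with $w_i(a)<x/2$ contribute at most half of $w_i(\tilde C_i)$. Hence
$$\tau_i\varepsilon_i\le4\sqrt L\sum_{a\in\tilde C_i:\ n_i(a)\le4L/x^2}\frac{z_i}{\sqrt{n_i(a)}}.$$
For $0\le z\le n$ we have $z/\sqrt n\le(1+\sqrt2)(\sqrt{n+z}-\sqrt n)$. So for each fixed $a$, the fractions telescope to at most $(1+\sqrt2)\sqrt{8L}/x\le7\sqrt L/x$. Summing over $a$ proves the claim. □

**Lemma 11.** *The function $\Psi$ increases in both arguments. Let $1\le H\le D$ and $W=4\Psi(D,H)$. Then $W\le6D$ and $We^{-(D+1)/W}\ge H$. If $0<H'\le H+4D^{3/4}$, then $\Psi(D,H')\le20\,\Psi(D,H)$.*

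*Proof.* Monotonicity in $H$ is clear, and monotonicity in $D$ holds because $y/\log(1+y)$ increases. Put $y=D/H\ge1$. Then $W\le4D/\log2\le6D$.

Since $(D+1)/W\le\frac12\log(1+y)$ and $\log(1+y)\le y/\sqrt{1+y}$, we get
$$\frac{We^{-(D+1)/W}}{H}\ge\frac{4y}{\sqrt{1+y}\,\log(1+y)}\ge4.$$

Finally, $D/H'\ge\frac15\min\{y,D^{1/4}\}\ge\frac15y^{1/4}$. Therefore
$$\log(1+D/H')\ge\tfrac15\log(1+y^{1/4})\ge\tfrac1{20}\log(1+y).\qquad\square$$

## References

[1] R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. *Theoret. Comput. Sci.*, 411:2684–2695, 2010.

[2] R. Agrawal, M. V. Hegde, and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automat. Control*, 33(10):899–906, 1988.

[3] D. Tranos and A. Proutiere. Regret analysis in deterministic reinforcement learning. arXiv:2106.14338, 2021.

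[4] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

[5] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, pages 35–42, 2009.

[6] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

[7] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv preprint, 2025.

[8] A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *ICML*, 2019.

[9] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[10] R. Fruit, M. Pirotta, and A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. In *NeurIPS*, 2018.

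[11] S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. In *COLT*, 2012.

[12] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[13] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.*, 23(3):309–311, 1978.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.*, 6:4–22, 1985.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
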